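\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.05in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\HH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\begin{document}
\title[Fluctuations of a perturbed algorithm in the limit case]
{On the fluctuations of a perturbed algorithm in the limit case of a variational inequality problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $Q$ be a closed convex subset, of diameter at most $D$, of a real Hilbert space $\HH$. Let $T:Q\to Q$ and $f:Q\to\HH$ be nonexpansive, and let $F:Q\to\HH$ be $\kappa$-Lipschitzian and $1$-strongly monotone. This is the limit case of the variational inequality for $F-f$ over the fixed points of $T$, in which strong monotonicity is lost. We study the regularized algorithm proposed for it by May and BinAli, with power-type parameters and small errors. The residuals $x_n-f(x_n)$ converge strongly. We prove that, for uniformly bounded data in infinite dimension, the largest possible number of their $\eps$-fluctuations is
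\[
\exp\Big((1+o(1))\Big(\frac{2\pi\sqrt{\kappa^2-1}\,D^2}{\eps^2}+\frac{\sqrt2\,\pi D}{\eps}\Big)\Big),\qquad \eps\to0^+ .
\]
When $F-f$ is uniformly monotone, as in the viscosity method with a Meir--Keeler contraction, we determine the logarithm of the corresponding number for the iterates themselves, up to absolute constant factors in its value and in $\eps$, for every nondecreasing modulus that vanishes at zero. Both lower bounds hold for every deterministic method that accesses $T$ through its values and has the same convergence property for all $T$.
\end{abstract}
\maketitle

\section{Introduction}

In all that follows, $\HH$ is a real Hilbert space, $Q\subset\HH$ is nonempty, closed and convex, and $T:Q\to Q$ is a nonexpansive mapping with fixed point set $C$. The mapping $f:Q\to\HH$ is $\alpha$-Lipschitzian. The mapping $F:Q\to\HH$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone, that is, $\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2$ on $Q$, with $\eta>0$. We put $G=F-f$ and consider the problem
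\begin{equation}
\text{Find } q\in C \text{ such that } \langle Gq,x-q\rangle\ge0 \text{ for all } x\in C. \tag{VIP}
\end{equation}

We begin with the known results. For $\alpha<\eta$, strongly convergent algorithms were given by Halpern \cite{Hal} when $F=I$ and $f$ is constant, by Moudafi \cite{Mou} when $F=I$, and by Yamada \cite{Yam} when $f=0$. In 2021, May and BinAli \cite{MB} unified these results by means of an averaged and perturbed scheme.

In the \emph{limit case} $\alpha=\eta$, the operator $G$ is only monotone. This case contains the hierarchical fixed point problem of Moudafi and Maing\'e \cite{MM}, where $F=I$ and $f$ is nonexpansive. It also contains Suzuki's viscosity method \cite{Suz}, where $f$ is a Meir--Keeler contraction. For the limit case, May and BinAli proposed the following regularized algorithm, to which we add errors $e_n$:
\begin{equation}
x_{n+1}=\beta_nx_n+(1-\beta_n)P_Q\big(\alpha_nf(x_n)+((1-\alpha_n\lambda_n)I-\alpha_nF)Tx_n+e_n\big). \tag{RPA}
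\end{equation}
Here $x_0\in Q$ and $P_Q$ is the metric projection. They left its convergence open.

Even for $\alpha<\eta$, these algorithms have no rate of convergence independent of $T$. One can instead count how often they move. For a sequence $\{v_n\}$, the \emph{number of $\eps$-fluctuations} $N_\eps(v_n)$ is the supremum of the integers $N$ for which there are indices
\[
i_1<j_1\le i_2<j_2\le\dots\le i_N<j_N\quad\text{with}\quad\|v_{j_l}-v_{i_l}\|\ge\eps\quad(1\le l\le N).
\]
We use the same notation for curves. If $N_\eps(v_n)\le N$, then among any $N+1$ successive intervals of indices there is one on which the sequence varies by less than $\eps$. A fluctuation bound therefore gives a rate of metastability, and it is in general a stronger statement \cite{KS}. For the ergodic averages of a linear isometry of $\HH$, Jones, Ostrovskii and Rosenblatt \cite{JOR} proved an inequality that gives $N_\eps=O(\eps^{-2})$; see also \cite{AR}.

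In 2016, K\"ornlein \cite{Kor} obtained rates of metastability for Yamada's method. Later, Kohlenbach and Pinto \cite{KP} obtained such rates for Suzuki's method. In a related direction, Feischl \cite{Fei} and Feischl and Niederkofler \cite{FN} bounded the sums of squared increments of nested Galerkin solutions, respectively for inf-sup stable linear problems and for strongly monotone Lipschitzian ones. We know of no published fluctuation bound for a merely nonexpansive $f$, and of no sharp estimate for Suzuki's method.

In this paper we determine how often (RPA) can fluctuate in the limit case on a bounded set. Dividing $F$ and $f$ by $\eta$ does not change (VIP), so we normalize $\eta=1$. We fix $\kappa\ge1$, $D>0$ and $M\ge(\kappa+1)D$, and use the following conditions.
\begin{enumerate}
\item[(H1)] $\alpha=\eta=1$, $\operatorname{diam}Q\le D$, and $\|x\|\le M$, $\|Gx\|\le M$ for all $x\in Q$.
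\item[(H2)] $\alpha_n=(n+1)^{-s}$ and $\lambda_n=\alpha_n^\rho$, where $0<\rho<1$ and $0<s(1+2\rho)<1$. Moreover, $0\le\beta_n\le\bar\beta<1$ and $\|e_n\|\le M/(n+1)$.
\item[(UM)] $\langle Gx-Gy,x-y\rangle\ge\delta(\|x-y\|)\|x-y\|^2$ for all $x\ne y$ in $Q$, where the modulus $\delta:(0,\infty)\to(0,1)$ is nondecreasing and $\delta(0^+)=0$.
\end{enumerate}
The uniform monotonicity (UM) holds in particular if
\begin{equation}\label{rak}
\|f(x)-f(y)\|\le\big(1-\delta(\|x-y\|)\big)\|x-y\|\qquad(x\ne y).
\end{equation}
Every Meir--Keeler contraction on a convex set satisfies \eqref{rak} for some modulus \cite{Suz,KP}. We set $R=I-f$, $k=\sqrt{\kappa^2-1}$, and
\[
E(\eps)=\frac{2\pi kD^2}{\eps^2}+\frac{\sqrt2\,\pi D}{\eps},\qquad
\Omega(r)=\frac{k}{\delta(r)}+\frac1{\sqrt{\delta(r)}},\qquad
\Lambda(\eps)=\int_\eps^D\Omega(r)\,\frac{dr}{r}.
\]

Our results are the following, where $\HH$ is infinite dimensional and each supremum is taken over all data satisfying the stated conditions. Under (H1) and (H2), the iterates need not converge to a solution (Remark \ref{rem:no}), but the residuals $Rx_n$ converge strongly and
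\begin{equation}\label{law1}
\log\sup N_\eps(Rx_n)\sim E(\eps)\qquad(\eps\to0^+).
\end{equation}
If (UM) or \eqref{rak} is also imposed, then $\{x_n\}$ converges strongly and, for small $\eps$,
\begin{equation}\label{law2}
\tfrac1{10}\Lambda(8\eps)\le\log\sup N_\eps(x_n)\le100\,\Lambda(\eps/8).
\end{equation}
For instance, if $\delta(r)=r^\sigma$ near $0$, the logarithm in \eqref{law2} has order $\eps^{-\sigma/2}$ when $\kappa=1$ and order $\eps^{-\sigma}$ when $\kappa>1$. The lower bounds hold for all convergent deterministic methods based on evaluations of $T$. In particular, (RPA) is optimal among them in the sense of \eqref{law1}, including the constant in the exponent.

The convergence assertions follow from a standard argument; the new results are \eqref{law1} and \eqref{law2}. The upper bounds come from a differential inequality between the mean square increments of a trajectory at different time scales. Its source is the logarithmic growth of the triangular projection \cite{KwP}. The first term of $E$ is closely related to the optimal margin $\pi/(2\log n)$ for half-intervals, found in \cite{FSSS}. Our examples are built from screw lines in the sense of von Neumann and Schoenberg \cite{NS}, together with a resisting oracle in the manner of Nemirovski and Yudin \cite{NY}.

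Section 2 collects some elementary facts. Section 3 proves the main inequality and applies it to an implicit version of (RPA). Section 4 treats (RPA) itself, and Section 5 proves the lower bounds.

\section{Preliminaries}

From now on (H1) is assumed. The constants $K$, the terms $o(1)$ and the meaning of ``small $\eps$'' depend only on $\kappa,D,M,s,\rho,\bar\beta$, on $\delta$ when it is present, and on any auxiliary parameter fixed in a proof.

Since $Q$ is bounded, $C$ is nonempty, closed and convex, and (VIP) has a solution; see \cite{BC,KiS}. Write $G=B+R$ with $B=F-I$. Expanding the squares, we see that $B$ is monotone and that, for $x,y\in Q$,
\begin{equation}\label{basic}
\|Bx-By\|\le k\|x-y\|,\qquad \langle Gx-Gy,x-y\rangle\ge\tfrac12\|Rx-Ry\|^2 .
\end{equation}
Two solutions $q,q'$ of (VIP) satisfy $\langle Gq-Gq',q-q'\rangle\le0$. Hence $R$ takes a single value $r^*$ on the solution set. Under (UM) the solution is unique, and we denote it by $q^*$.

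\begin{lemma}\label{lem:conv}
Let $\{y_n\}\subset Q$ satisfy $y_n-Ty_n\to0$ and $\liminf\langle Gy_n,y-y_n\rangle\ge0$ for all $y\in C$. Then $Ry_n\to r^*$. Under {\rm(UM)}, $y_n\to q^*$.
\end{lemma}

\begin{proof}
Let $q$ solve (VIP). By the demiclosedness principle \cite{BC}, all weak cluster points of $\{y_n\}$ lie in $C$. Hence $\liminf\langle Gq,y_n-q\rangle\ge0$, and so $\limsup\langle Gy_n-Gq,y_n-q\rangle\le0$. Now apply \eqref{basic} or (UM).
\end{proof}

The next lemma is a uniform version of a lemma of Chung \cite{Chu}.

\begin{lemma}\label{lem:chung}
Let $c,\sigma\in(0,1)$ and $\theta,K>0$. Suppose that $0\le d_n\le D$ for all $n$ and
\[
d_{n+1}\le\big(1-c(n+1)^{-\sigma}\big)d_n+K(n+1)^{-\sigma-\theta}\qquad(n\ge n_0).
\]
Then $d_n\le K'(n+1)^{-\theta}$ for all $n$, where $K'$ depends only on $c,\sigma,\theta,K,D,n_0$.
\end{lemma}

\begin{proof}
Choose $n_1\ge n_0$ such that $\theta/(n+1)\le\frac c2(n+1)^{-\sigma}$ for $n\ge n_1$, and put $K'=\max\{2K/c,\,D(n_1+1)^\theta\}$. The claim is clear for $n\le n_1$. For larger $n$ it follows by induction, since $(n+2)^{-\theta}\ge(n+1)^{-\theta}(1-\theta/(n+1))$.
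\end{proof}

Finally, for $\tau\ge0$, we call a finite or infinite sequence $u_0,u_1,\dots$ in $Q$ a \emph{$\tau$-chain} if
\[
\langle Gu_j,u_l-u_j\rangle\ge-\tau\qquad\text{whenever } j<l .
\]

\section{The fluctuations of an implicit version of the algorithm (RPA)}

Let $0<\rho<1$ and $t_0=(\kappa+1)^{-2/(1-\rho)}$. In this section we study the equation
\begin{equation}\label{imp}
z_t=P_Q(S_tz_t),\qquad\text{where}\quad S_tx=tf(x)+\big((1-t^{1+\rho})I-tF\big)Tx .
\end{equation}

\begin{theorem}\label{th:imp}
Assume {\rm(H1)}. For each $t\in(0,t_0]$, equation \eqref{imp} has a unique solution $z_t\in Q$. Moreover:
\begin{enumerate}
\item[(a)] $Rz_t\to r^*$ as $t\to0^+$, and $N_\eps(Rz_t)\le\exp\big((1+o(1))E(\eps)\big)$ as $\eps\to0^+$.
\item[(b)] Under {\rm(UM)}, $z_t\to q^*$, and $N_\eps(z_t)\le\exp\big(100\Lambda(\eps/8)\big)$ for small $\eps$.
\end{enumerate}
\end{theorem}

The proof rests on two lemmas about chains, for which we need some notation. Fix $\gamma\in(0,1)$. For $\ell\in\mathbb R$ and complex $|z|\le1$, put
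\[
\zeta=e^{\gamma\ell}(1-z)^\gamma,\qquad \Phi_\ell(z)=\frac{\zeta}{1+\zeta},
\]
with the principal branch of the power. The function $W(z)=1-(1-z)^\gamma$ has nonnegative Taylor coefficients. Hence so does $1-\Phi_\ell=(1+e^{\gamma\ell}-e^{\gamma\ell}W)^{-1}$. Since $\Phi_\ell(1)=0$, we may write
\begin{equation}\label{weights}
\Phi_\ell(z)=\sum_{m\ge0}w_m(\ell)(1-z^m),\qquad w_m(\ell)\ge0,\quad\sum_{m\ge0}w_m(\ell)=1 .
\end{equation}
We extend sequences $v=(v_0,\dots,v_{n-1})$ in $\HH$ periodically and define
\[
[v,\tilde v]_\ell=\frac1n\sum_{j=0}^{n-1}\sum_{m\ge0}w_m(\ell)\langle v_{j+m}-v_j,\tilde v_{j+m}-\tilde v_j\rangle,\qquad[v]_\ell=[v,v]_\ell .
\]
Thus $[v]_\ell$ is a mean square increment of $v$ at the time scale $e^\ell$. For a sequence $u$ in $Q$ we put
\[
a(\ell)=[u]_\ell,\qquad b(\ell)=[Ru]_\ell,\qquad c(\ell)=[Bu]_\ell .
\]
Averaging the diameter bound and \eqref{basic}, we get
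\begin{equation}\label{avg}
a\le D^2,\qquad c\le k^2a,\qquad [Gu,u]_\ell\ge\tfrac12b(\ell).
\end{equation}

\begin{lemma}\label{lem:key}
For every $v$, the function $\ell\mapsto[v]_\ell$ is smooth and nondecreasing. Moreover, the following statements hold, with $\chi_\gamma=\gamma^{-1}\tan(\pi\gamma/2)$.
\begin{enumerate}
\item[(i)] If $u_0,\dots,u_{n-1}$ is a $\tau$-chain with $\tau>0$, then for $\ell\le\ell_1:=\log n-\gamma^{-1}\log(1/\tau)$,
\begin{equation}\label{key}
[Gu,u]_\ell\le(2+4MD)\tau+\chi_\gamma\sqrt{a'(\ell)}\,\Big(\sqrt{b'(\ell)}+\sqrt{c'(\ell)}\Big).
\end{equation}
\item[(ii)] Suppose that $n=2N$, that $v$ has diameter at most $2D$, and that $\|v_{2l+1}-v_{2l}\|\ge\eps$ for $0\le l<N$. If $\eps$ is small, then $[v]_\ell\ge(1-\gamma)\eps^2/2$ for $\ell\ge\ell_0:=3\log(1/\eps)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the complexification of $\HH$, write $v_j=\sum_{z^n=1}\hat v(z)z^j$. By Parseval's identity and \eqref{weights},
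\begin{equation}\label{pars}
[v,\tilde v]_\ell=2\sum_{z^n=1}\Re\Phi_\ell(z)\,\Re\langle\hat v(z),\hat{\tilde v}(z)\rangle .
\end{equation}
Let $|z|=1$, $z\ne1$, and $\varphi=\arg\zeta$, so that $|\varphi|\le\pi\gamma/2$. We have
\[
\Im\Phi_\ell=\frac{|\zeta|\sin\varphi}{|1+\zeta|^2},\qquad\partial_\ell\Phi_\ell=\frac{\gamma\zeta}{(1+\zeta)^2}.
\]
The argument of $1+\zeta$ lies between $0$ and $\varphi$, so $|\arg\partial_\ell\Phi_\ell|\le|\varphi|$. Therefore
\begin{equation}\label{CR}
|\Im\Phi_\ell(z)|\le\chi_\gamma\,\partial_\ell\Re\Phi_\ell(z),
\end{equation}
and this is trivial for $z=1$. The first assertion follows from \eqref{pars} and \eqref{CR}.

(i) Put $g=Gu$ and
\[
X=\frac1n\sum_{j=0}^{n-1}\sum_{m\ge0}w_m(\ell)\langle u_j-u_{j+m},g_j\rangle=\Re\sum_{z^n=1}\Phi_\ell(z)\langle\hat u(z),\hat g(z)\rangle .
\]
If $j+m<n$, the inner product $\langle u_j-u_{j+m},g_j\rangle$ is at most $\tau$. For each $m$ there are $\min\{m,n\}$ other values of $j$, and for these it is at most $MD$. Since $\min\{1,m/n\}\le2(1-(1-1/n)^m)$, we obtain
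\[
X\le\tau+2MD\,\Phi_\ell(1-1/n)\le\tau+2MD(e^\ell/n)^\gamma\le(1+2MD)\tau .
\]
On the other hand, \eqref{pars} and \eqref{CR} give
\[
[g,u]_\ell=2X+2\sum_z\Im\Phi_\ell\,\Im\langle\hat u,\hat g\rangle
\le2X+2\chi_\gamma\sum_z\partial_\ell\Re\Phi_\ell\,\|\hat u\|\big(\|\widehat{Ru}\|+\|\widehat{Bu}\|\big).
\]
The Cauchy--Schwarz inequality and the derivative of \eqref{pars} now yield \eqref{key}.

(ii) Write $v=v^-+v^+$, where $v^-$ contains the frequencies with $|1-z|\le\eps^2$. Let $|v|_n^2=\frac1n\sum_j\|v_j\|^2$. Since $\sum_{z\ne1}\|\hat v(z)\|^2\le4D^2$, the sequence of increments $v^-_{j+1}-v^-_j$ has norm at most $2D\eps^2$. Hence
\[
\eps\le\Big(\frac1N\sum_{l<N}\|v_{2l+1}-v_{2l}\|^2\Big)^{1/2}\le2\sqrt2\,D\eps^2+2|v^+|_n .
\]
If $|1-z|>\eps^2$ and $\ell\ge\ell_0$, then $|1-\Phi_\ell(z)|\le1/|\zeta|\le\eps^\gamma$. For small $\eps$, it follows that
\[
[v]_\ell\ge2(1-\eps^\gamma)|v^+|_n^2\ge(1-\eps^\gamma)(1-3D\eps)^2\,\frac{\eps^2}2\ge(1-\gamma)\frac{\eps^2}2 .\qedhere
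\]
\end{proof}

\begin{lemma}\label{lem:chain}
Let $u$ be a $\tau$-chain.
\begin{enumerate}
\item[(a)] If $\tau=\eps^3$, then $N_\eps(Ru_j)\le\exp\big((1+o(1))E(\eps)\big)$.
\item[(b)] If {\rm(UM)} holds and $\tau=\eps^3\delta(\eps/4)$, then $N_\eps(u_j)\le\exp\big(93\Lambda(\eps/8)\big)$ for small $\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first note that
\begin{equation}\label{negl}
\log(1/\tau)=o(E(\eps))\ \text{ in case (a)},\qquad\log(1/\tau)=o(\Lambda(\eps/8))\ \text{ in case (b)}.
\end{equation}
The second relation holds because $\Omega(r)\to\infty$ as $r\to0^+$ and $\Lambda(\eps/8)\ge\delta(\eps/4)^{-1/2}\log2$.

Given $N$ fluctuations, we keep only their endpoints, repeating a point when two fluctuations share it. This gives a $\tau$-chain of length $n=2N$ to which Lemma \ref{lem:key}(ii) applies, with $v=Ru$ in case (a) and $v=u$ in case (b). Since $\log n=\ell_1-\ell_0+O(\log(1/\tau))$, it suffices to bound $\ell_1-\ell_0$, and we may suppose that $\ell_0<\ell_1$.

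(a) On $[\ell_0,\ell_1]$ we have $b\ge b_0:=(1-\gamma)\eps^2/2$. For small $\eps$, this gives $(2+4MD)\tau\le\gamma b/2$. Then \eqref{avg} and \eqref{key} imply
\[
\frac{1-\gamma}{2\chi_\gamma}\le\frac{\sqrt{a'b'}}{b}+\frac{\sqrt{a'c'}}{b_0}.
\]
We integrate over $[\ell_0,\ell_1]$ and use the Cauchy--Schwarz inequality. Since $\int a'\le D^2$, $\int c'\le k^2D^2$ and $\int b'/b^2\le1/b_0$, we find
\[
\ell_1-\ell_0\le\frac{2\chi_\gamma}{1-\gamma}\Big(\frac D{\sqrt{b_0}}+\frac{kD^2}{b_0}\Big)\le\frac{2\chi_\gamma}{\pi(1-\gamma)^2}\,E(\eps).
\]
The number $\gamma$ is arbitrary, and $\chi_\gamma\to\pi/2$ as $\gamma\to0^+$. This proves (a).

(b) Take $\gamma=1/2$, so that $\chi_\gamma=2$ and $a\ge\eps^2/4$ on $[\ell_0,\ell_1]$. For $j\ge0$, put $r_j=2^j\eps/4$ and $d_j=\delta(r_j)r_j^2$. The intervals
\[
J_j=\{\ell\in[\ell_0,\ell_1]:\ 2r_j^2\le a(\ell)<8r_j^2\},\qquad r_j\le D,
\]
cover $[\ell_0,\ell_1]$. By (UM), for all $x,y\in Q$,
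\[
\langle Gx-Gy,x-y\rangle\ge\delta(r_j)\big(\|x-y\|^2-r_j^2\big).
\]
Hence $[Gu,u]_\ell\ge d_j$ on $J_j$. Together with \eqref{avg}, this gives $[Gu,u]_\ell\ge b/4+d_j/2$. For small $\eps$ we have $(2+4MD)\tau\le d_0/4\le d_j/4$, so \eqref{key} yields
\[
b+d_j\le8\sqrt{a'}\,\big(\sqrt{b'}+\sqrt{c'}\big)\qquad\text{on }J_j .
\]
On this interval, $\int a'\le8r_j^2$, $\int c'\le8k^2r_j^2$ and $\int b'/(b+d_j)^2\le1/d_j$. Dividing by $b+d_j$ and integrating, we obtain
\[
|J_j|\le8\Big(\sqrt{8/\delta(r_j)}+\frac{8k}{\delta(r_j)}\Big)\le64\,\Omega(r_j)\le\frac{64}{\log2}\int_{r_j/2}^{r_j}\Omega(r)\frac{dr}r .
\]
It remains to sum over $j$ and to note that $64/\log2<93$.
\end{proof}

We can now prove the theorem.

\begin{proof}[Proof of Theorem \ref{th:imp}]
For $0\le t\le t_0$, the mapping $F+t^\rho I$ is $(1+t^\rho)$-strongly monotone and $(\kappa+1)$-Lipschitzian. As in \cite[Lemma 3.2]{MB}, it follows that $S_t$ is Lipschitzian with constant at most
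\begin{equation}\label{lip}
t+\sqrt{1-2t(1+t^\rho)+t^2(\kappa+1)^2}\le1-t^{1+\rho}+\tfrac12t^2(\kappa+1)^2\le1-\tfrac12t^{1+\rho}.
\end{equation}
Thus $z_t$ exists and is unique for $t>0$. Since $S_0=T$, every point of $C$ solves \eqref{imp} for $t=0$. We let $z_0$ denote an arbitrary such point.

Let $0\le t'<t\le t_0$. We add the projection inequalities
\[
\langle z_t-S_tz_t,z_{t'}-z_t\rangle\ge0,\qquad\langle z_{t'}-S_{t'}z_{t'},z_t-z_{t'}\rangle\ge0,
\]
and apply \eqref{lip} to $S_{t'}$. This gives $\langle S_{t'}z_t-S_tz_t,z_{t'}-z_t\rangle\ge\frac12t'^{1+\rho}\|z_t-z_{t'}\|^2$, that is,
\[
(t-t')\big\langle F(Tz_t)-f(z_t)+\lambda Tz_t,\ z_{t'}-z_t\big\rangle\ge\tfrac12t'^{1+\rho}\|z_t-z_{t'}\|^2,
\]
where $\lambda=(t^{1+\rho}-t'^{1+\rho})/(t-t')\in[0,2t^\rho]$. Now $\|F(Tx)-f(x)\|\le M+D$ on $Q$. Hence $\|z_t-Tz_t\|\le\|S_tz_t-Tz_t\|\le Kt$, and $F(Tz_t)-f(z_t)$ differs from $Gz_t$ by at most $Kt$. We deduce that
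\begin{equation}\label{path}
\|z_t-Tz_t\|\le Kt,\qquad\langle Gz_t,z_{t'}-z_t\rangle\ge-Kt^\rho,\qquad\|z_t-z_{t'}\|\le K\frac{t-t'}{t'^{1+\rho}},
\end{equation}
the last estimate being for $t'>0$. Taking $t'=0$ and applying Lemma \ref{lem:conv}, we obtain the convergence assertions.

Let $\tau$ be as in Lemma \ref{lem:chain}, and define $t_\tau$ by $Kt_\tau^\rho=\tau$. By \eqref{path}, points $z_t$ with $t\le t_\tau$, listed with $t$ decreasing, form a $\tau$-chain. Lemma \ref{lem:chain} therefore bounds the fluctuations in $(0,t_\tau]$. By the last estimate in \eqref{path}, there are at most $1+K/(\eps t_\tau^2)$ other fluctuations. This number is negligible by \eqref{negl}.
\end{proof}

\section{The fluctuations of the algorithm (RPA)}

We now transfer these bounds to the explicit algorithm.

\begin{theorem}\label{th:exp}
Assume {\rm(H1)} and {\rm(H2)}, and let $\{x_n\}$ be generated by {\rm(RPA)} from any $x_0\in Q$. Then:
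\begin{enumerate}
\item[(a)] $Rx_n\to r^*$, and $N_\eps(Rx_n)\le\exp\big((1+o(1))E(\eps)\big)$ as $\eps\to0^+$.
\item[(b)] Under {\rm(UM)}, $x_n\to q^*$, and $N_\eps(x_n)\le\exp\big(100\Lambda(\eps/8)\big)$ for small $\eps$.
\end{enumerate}
The bounds are uniform over all $\HH,Q,T,F,f,x_0,\{\beta_n\},\{e_n\}$ satisfying these assumptions.
\end{theorem}

\begin{proof}
Let $n_0$ be the first index with $\alpha_{n_0}\le t_0$. Put $d_n=\|x_n-z_{\alpha_n}\|$ for $n\ge n_0$, and $d_n=0$ otherwise. The algorithm reads
\[
x_{n+1}=\beta_nx_n+(1-\beta_n)P_Q(S_{\alpha_n}x_n+e_n).
\]
By \eqref{lip} and \eqref{path}, we have for $n\ge n_0$
\begin{align*}
d_{n+1}&\le\Big(1-\frac{1-\beta_n}2\alpha_n^{1+\rho}\Big)d_n+\|e_n\|+\|z_{\alpha_{n+1}}-z_{\alpha_n}\|\\
&\le\Big(1-\frac{1-\bar\beta}2(n+1)^{-s(1+\rho)}\Big)d_n+K(n+1)^{s\rho-1}.
\end{align*}
Lemma \ref{lem:chung} gives $d_n\le K(n+1)^{s(1+2\rho)-1}$. Put $\theta=\min\{s\rho,\,1-s(1+2\rho)\}>0$. Since $G$ is bounded and Lipschitzian, \eqref{path} shows that $x_n-Tx_n\to0$ and that
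\[
\langle Gx_n,y-x_n\rangle\ge-K(n+1)^{-\theta}\qquad\text{for all }y\in C\cup\{x_m:m\ge n\}.
\]
After enlarging $K$, this holds for all $n\ge0$. The convergence assertions follow from Lemma \ref{lem:conv}.

Let $\tau$ be as in Lemma \ref{lem:chain}. Once its first $\lfloor(K/\tau)^{1/\theta}\rfloor$ terms are removed, $\{x_n\}$ is a $\tau$-chain. The removed terms account for at most $(K/\tau)^{1/\theta}$ fluctuations. Lemma \ref{lem:chain} and \eqref{negl} complete the proof.
\end{proof}

\section{The study of the optimality of the bounds}

Fix $Q$, $F$ and $f$. By a \emph{method} we mean a deterministic rule that produces a sequence $\{x_n\}\subset Q$ for every nonexpansive $T:Q\to Q$. The rule may depend on $Q,F,f$ in any way. It knows $T$ only through exact evaluations at adaptively chosen points of $Q$, finitely many before each output. The algorithm (RPA), with fixed parameters, errors and starting point, is a method. Hence Theorem \ref{th:exp} and the following result together prove \eqref{law1} and \eqref{law2}.

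\begin{theorem}\label{th:low}
Let $\HH$ be infinite dimensional and let $\eps$ be small.
\begin{enumerate}
\item[(a)] There are a polytope $Q$ and linear mappings $F,f$ satisfying {\rm(H1)} with the following property. If a method satisfies $Rx_n\to r^*$ for every $T$, then for some $T$ it has
\[
N_\eps(Rx_n)\ge\exp\big((1-o(1))E(\eps)\big).
\]
\item[(b)] Let $\delta$ be a fixed modulus as in {\rm(UM)}. There are a polytope $Q$ and linear mappings $F,f$ satisfying {\rm(H1)} and \eqref{rak} with the following property. If a method satisfies $x_n\to q^*$ for every $T$, then for some $T$ it has
\[
N_\eps(x_n)\ge\exp\big(\Lambda(8\eps)/10\big).
\]
\end{enumerate}
\end{theorem}

We first show that a convergent method can be forced to follow any $0$-chain. Let $F,f$ be given on a compact convex set $Q_0$, and let $\{u_j\}$ be a finite or infinite $0$-chain in $Q_0$. Let $C_j$ be the closed convex hull of $\{u_l:l\ge j\}$. Then $u_j$ solves the variational inequality for $G$ on $C_j$. We add one real coordinate by setting
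\begin{equation}\label{extra}
Q=Q_0\times[0,\eps],\qquad F(x,r)=(Fx,r),\qquad f(x,r)=(f(x),0),
\end{equation}
and we denote by $\bar x$ the $Q_0$-component of $x\in Q$.

\begin{lemma}\label{lem:adv}
Let $\Theta$ be $R$ or $I$. Assume that, for each $j$, $\Theta$ is constant on the solution set of the variational inequality for $G$ on $C_j$. Consider a method such that, for every $T$, $\Theta x_n\to\Theta q$ for some solution $q$ of {\rm(VIP)}. Then for every $\sigma>0$ there are a nonexpansive $T:Q\to Q$ and indices $n_0<n_1<\cdots$ such that $\|\Theta\bar x_{n_j}-\Theta u_j\|<\sigma$ for all $j$.
\end{lemma}

\begin{proof}
Let $\psi:Q\to[0,\infty)$ be convex and lower semicontinuous, with nonempty zero set $Z$. Its proximal mapping
\[
T_\psi y=\operatorname*{argmin}_{x\in Q}\big(\psi(x)+\tfrac12\|x-y\|^2\big)
\]
is nonexpansive and has fixed point set $Z$; see \cite{BC}. Suppose that $\psi\le\operatorname{dist}(\cdot,Z)^2$ and $y\notin Z$. Then $\psi(T_\psi y)>0$, since a small move from any point of $Z$ towards $y$ decreases the function being minimized.

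We answer the queries of the method by $T_\psi$, modifying $\psi$ as we go. We maintain the following conditions:
\begin{itemize}
\item $Z=C_j\times J$, where $J$ is a nondegenerate closed interval;
\item $\psi\le\operatorname{dist}(\cdot,Z)^2$;
\item all past queries lie outside $Z$, and all past answers agree with $T_\psi$.
\end{itemize}
Initially $Z=C_0\times[0,\eps]$ and $\psi=\operatorname{dist}(\cdot,Z)^2$.

At any time, we can shrink $Z$ to a subset $Z'$ of the same form. To do so, replace $\psi$ by $\max\{\psi,\,c\operatorname{dist}(\cdot,Z')^2\}$. Since $\psi$ is positive at the finitely many past answers, we can take $c\in(0,1]$ so small that its values there do not change. The function does not decrease anywhere, so all past answers remain correct.

Before answering a query, we shrink $J$ so that it misses the last coordinate of that query. When $Z=C_j\times J$ and a new output satisfies $\|\Theta\bar x_n-\Theta u_j\|<\sigma$, we put $n_j=n$ and shrink $C_j$ to $C_{j+1}$. If $u_j$ is the last point of the chain, we stop the construction instead.

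Let $\psi_\infty$ be the supremum of all the functions used, and let $T=T_{\psi_\infty}$. The zero set of $\psi_\infty$ is the intersection of the sets $Z$, which is nonempty by compactness. All our answers agree with $T$, so we have followed the run of the method on $T$. Suppose that some stage $j$ never ends. Then $C=C_j\times J_\infty$ for a nonempty closed interval $J_\infty$, and every solution $q$ of (VIP) satisfies $\Theta\bar q=\Theta u_j$. Hence $\Theta\bar x_n\to\Theta u_j$, and the stage ends after all. This contradiction proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:low}]
By Section 2, the assumption on $\Theta$ in Lemma \ref{lem:adv} always holds for $\Theta=R$, and it holds for $\Theta=I$ under \eqref{rak}. It therefore suffices to construct long $0$-chains whose fluctuations are strictly larger than $\eps$.

\emph{A common construction.} Let $\nu$ be a finite Borel measure on $\mathbb R$, with total mass $|\nu|$. We regard the complex space $Y=L^2(\mathbb R\times(0,\infty),\,d\nu(\ell)\,e^{-\xi}d\xi)$ as a real Hilbert space, and we put
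\[
y_j(\ell,\xi)=2^{-1/2}\exp(\ii\,j\xi e^{-\ell}),\qquad j=0,1,\dots
\]
Let $m\ge1$ and $t=me^{-\ell}$. Since $\int_0^\infty e^{\ii t\xi}e^{-\xi}d\xi=(1+\ii t)/(1+t^2)$, we have
\begin{equation}\label{slice}
\int_0^\infty|y_{j+m}-y_j|^2e^{-\xi}d\xi=\frac{t^2}{1+t^2}\le1\qquad\text{for every }\ell .
\end{equation}
On $Y$, let $F$ be multiplication by $1+\ii k$. This mapping is $1$-strongly monotone and $\kappa$-Lipschitzian. Let $f$ be multiplication by a function of $\ell$ of modulus at most $1$. Then $G$ is multiplication by a function $p(\ell)+\ii\omega(\ell)$, and
\begin{equation}\label{P}
P(m):=2\langle Gy_j,y_{j+m}-y_j\rangle=\int\frac{\omega(\ell)t-p(\ell)t^2}{1+t^2}\,d\nu(\ell).
\end{equation}
Note that $t/(1+t^2)=1/(2\cosh(\ell-\log m))$, whose Lebesgue integral over $\mathbb R$ is $\pi/2$.

Our chains have the form $u_j=(y_j,v_j)$, $0\le j<n$. The vectors $v_j$ lie in a Euclidean space with orthonormal basis $\{h_l\}$, on which $F=I$. We take $Q_0=\operatorname{conv}\{u_j\}$, define $Q$ by \eqref{extra}, and embed the resulting separable space isometrically in $\HH$. In both examples $Q$ will have diameter at most $D$ and lie in the ball of radius $D$ about $0$. Since $\|G\|\le\kappa+1$, condition (H1) will follow.

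\emph{Proof of} (a). Fix $\theta\in(0,1)$, and write $E=E(\eps)$ and $A=D^2/(\sqrt\theta E)$. Let $\nu$ be $A$ times the Lebesgue measure on $[-\sqrt E,\theta E+\sqrt E]$, plus an atom of mass $4A$ at $0$. Then $|\nu|\to\sqrt\theta D^2$ as $\eps\to0^+$. We shall choose $f$ so that, uniformly for $1\le m\le e^{\theta E}$,
\begin{equation}\label{goal}
P(m)\ge(1-o(1))\frac{\eps^2}{4\sqrt\theta},\qquad P(1)\ge(1-o(1))\frac{\eps^2}{2\sqrt\theta}.
\end{equation}

If $k>0$, take $f=I$ on $Y$, so that $p=0$ and $\omega=k$. The Lebesgue part of $\nu$ contributes $(1-o(1))\pi kA/2$ to \eqref{P}, and $\pi kA/2\sim\eps^2/(4\sqrt\theta)$. The contribution of the atom is nonnegative, and for $m=1$ it is $2kA>\pi kA/2$. This gives \eqref{goal}.

If $k=0$, let $f$ be multiplication by $e^{-\ii\varphi(\ell)}$, where $\varphi(\ell)=\pi/(E-\ell)$. On the support of $\nu$ we have $\varphi=O(1/E)$, $\omega=\sin\varphi\ge0$ and $p=1-\cos\varphi\le\varphi^2/2$. The next two integrals are taken over this support. Restricting the first one to $|\ell-\log m|\le\sqrt E$ gives
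\[
\int\frac{\omega t}{1+t^2}\,d\ell\ge\frac{\pi^2}{2(E-\log m)}-o(1/E).
\]
Splitting the second one at $\ell=\log m$ gives
\[
\int\frac{pt^2}{1+t^2}\,d\ell\le\frac{\pi^2}2\Big(\frac1{E-\log m}-\frac1{E+\sqrt E}\Big)+O(E^{-2}).
\]
So the Lebesgue part contributes at least $(1-o(1))\pi^2A/(2E)$, and $\pi^2A/(2E)=\eps^2/(4\sqrt\theta)$. The atom contributes at least $-4Ap(0)=o(\eps^2)$. For $m=1$ it contributes $2A(\omega(0)-p(0))\sim2\pi A/E$, and $2\pi>\pi^2/2$. Again \eqref{goal} follows.

Now put $N=\lfloor e^{\theta E}/2\rfloor$, $n=2N$ and $\eps'=\theta^{-1/8}\eps$. On the Euclidean component, take
\[
f=-I,\qquad v_{2l}=\tfrac14\eps'h_l,\qquad v_{2l+1}=-\tfrac14\eps'h_l\qquad(0\le l<N).
\]
There $G=R=2I$. For $j<j'$, the number $2\langle Gv_j,v_{j'}-v_j\rangle$ equals $-\eps'^2/2$ if $(j,j')=(2l,2l+1)$ for some $l$, and equals $-\eps'^2/4$ otherwise. By \eqref{goal}, $\{u_j\}$ is a $0$-chain for small $\eps$. Moreover, $\|Ru_{2l+1}-Ru_{2l}\|\ge\eps'>\eps$. By \eqref{slice} and $\|y_j\|^2=|\nu|/2$, the squared diameter of $Q$ and the squared norms of its points are at most $|\nu|+O(\eps^2)<D^2$.

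Lemma \ref{lem:adv}, with $\sigma<(\eps'-\eps)/2$, gives a mapping $T$ for which $N_\eps(Rx_n)\ge N$. Since $\theta<1$ is arbitrary, (a) follows.

\emph{Proof of} (b). Fix $r_*\in(0,D]$ with $\delta(r_*)\le1/60$. Put $r_j=2^{j+1}\eps$, and let $j_*$ be the largest index with $2r_{j_*}\le r_*$. For $0\le j\le j_*$, define
\[
p_j=3\delta(2r_j),\qquad\omega_j=k+\sqrt{p_j(1-p_j)},\qquad L_j=\frac{\omega_j}{4p_j}.
\]
The sequence $\{p_j\}$ is nondecreasing and $p_j\le1/20$. Hence $L_j\ge1$ and $L_j\ge\Omega(2r_j)/12$.

Put $L=L_1+\dots+L_{j_*}$, and divide $[0,L]$ into consecutive intervals $I_1,\dots,I_{j_*}$ of lengths $L_1,\dots,L_{j_*}$. Let $\nu$ be carried by $[0,L]$, with density $r_j^2/L_j$ on $I_j$. On $I_j$, let $f$ be multiplication by $1-p_j-\ii\sqrt{p_j(1-p_j)}$, a number of squared modulus $1-p_j$. Then $G$ is multiplication by $p_j+\ii\omega_j$ there. On the Euclidean component, take $f=(1-p_0)I$ and $v_l=r_0h_l/\sqrt2$ for $0\le l<n:=\lfloor e^L\rfloor$.

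We check the chain condition. Let $1\le m<n$, with $\log m\in I_j$. On the intervals after $I_j$ we have $t\le1$ and $\omega\ge p$, so the integrand in \eqref{P} is nonnegative there. Since $L_j\ge1$,
\[
\int_{I_j}\frac{t}{1+t^2}\,d\ell\ge\int_0^1\frac{d\ell}{2\cosh\ell}>\frac13 .
\]
The Euclidean component contributes $2\langle Gv_l,v_{l+m}-v_l\rangle=-p_0r_0^2$. Therefore
\[
2\langle Gu_l,u_{l+m}-u_l\rangle\ge\frac{\omega_jr_j^2}{3L_j}-\sum_{i=0}^jp_ir_i^2\ge\frac43p_jr_j^2-\frac43p_jr_j^2=0 .
\]

Next we check \eqref{rak}. We call the Euclidean component block $0$, and the part of $Y$ over $I_j$ block $j$. Let $x,y\in Q$ and $r=\|x-y\|>0$. By \eqref{slice}, the choice of the $v_l$ and convexity, block $j$ of $x-y$ has norm at most $r_j$. In particular,
\[
r^2\le\eps^2+\tfrac43r_{j_*}^2\le4r_{j_*}^2\le D^2,
\]
and the same bound holds for $\|x\|^2$. Let $j$ be the first index with $2r_j\ge r$. The blocks before $j$ carry at most one third of $r^2$. On all remaining components, including the last coordinate, $f$ multiplies squared norms by at most $1-p_j\le1-3\delta(r)$. Hence
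\[
\|f(x)-f(y)\|^2\le(1-2\delta(r))r^2\le(1-\delta(r))^2r^2 .
\]

Finally, $\|u_{l+1}-u_l\|\ge2\eps$, so Lemma \ref{lem:adv} gives a mapping $T$ with $N_\eps(x_n)\ge n-1$. Since $\Omega$ is nonincreasing and $4r_{j_*}>r_*$,
\[
L\ge\frac1{12\log2}\sum_{j=1}^{j_*}\int_{2r_j}^{4r_j}\Omega(r)\frac{dr}r\ge\frac{\Lambda(8\eps)-\Lambda(r_*)}{12\log2}.
\]
As $12\log2<10$ and $\Lambda(8\eps)\to\infty$, this proves (b).
\end{proof}

\begin{remark}\label{rem:no}
Without (UM), one cannot replace the residuals by the iterates. Take $Q_0=[-1,1]\times[-1,0]$, $F=I$, $f(x)=x-(0,1)$, and $u_j=((-1)^j,-2^{-j})$ for $j\ge0$. This is a $0$-chain, and $u_j$ is the only solution on $C_j$. If a method converged to a solution for every $T$, then Lemma \ref{lem:adv}, with $\Theta=I$ and $\sigma=1/2$, would give a mapping $T$ for which it diverges. In particular, the convergence expected in \cite{MB} cannot hold in general with parameters chosen independently of $T$.
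\end{remark}

\begin{remark}
The exponential growth in Theorem \ref{th:low}(a) already occurs in a dimension that is polynomial in $1/\eps$. Fix $\theta$, and replace the measure $d\nu\,e^{-\xi}d\xi$ by $d$ independent samples from its normalization, each with mass $|\nu|/d$. Then $P(m)$ and $\|y_{j+m}-y_j\|^2$ become empirical means of variables bounded by $O(\eps^2E)$ and $2D^2$, respectively. The proof tolerates errors $c\eps^2$ in the first and $cD^2$ in the second, for some $c=c(\theta)>0$. By Hoeffding's inequality and a union bound over $m\le e^E$, some sample of size $d=O(E^3)$ meets these tolerances. Likewise, the $h_l$ may be replaced by unit vectors in dimension $O(E)$ with $|\langle h_l,h_{l'}\rangle|\le c$ for $l\ne l'$. Thus $\lfloor e^{\theta E}/2\rfloor$ fluctuations are unavoidable in dimension $O(E^3)$.
\end{remark}

\begin{remark}
The estimate \eqref{law2} is sharp only up to absolute constants. We have not determined an asymptotic equivalent of $\log\sup N_\eps(x_n)$ for a given modulus $\delta$, comparable to the one that \eqref{law1} provides for the residuals.
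\end{remark}

\begin{thebibliography}{99}
\bibitem{AR} J. Avigad, J. Rute, Oscillation and the mean ergodic theorem for uniformly convex Banach spaces, Ergodic Theory Dynam. Systems 35 (2015), 1009--1027.
\bibitem{BC} H. H. Bauschke, P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, Springer, 2011.
\bibitem{Chu} K. L. Chung, On a stochastic approximation method, Ann. Math. Statist. 25 (1954), 463--483.
\bibitem{Fei} M. Feischl, Inf-sup stability implies quasi-orthogonality, arXiv:2008.12198.
\bibitem{FN} M. Feischl, D. Niederkofler, Quasi-orthogonality is a geometric property, arXiv:2611.25919.
\bibitem{FSSS} J. Forster, N. Schmitt, H. U. Simon, T. Suttorp, Estimating the optimal margins of embeddings in Euclidean half spaces, Mach. Learn. 51 (2003), 263--281.
\bibitem{Hal} B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967), 957--961.
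\bibitem{JOR} R. L. Jones, I. V. Ostrovskii, J. M. Rosenblatt, Square functions in ergodic theory, Ergodic Theory Dynam. Systems 16 (1996), 267--305.
\bibitem{KiS} D. Kinderlehrer, G. Stampacchia, An Introduction to Variational Inequalities and Their Applications, Academic Press, 1980.
\bibitem{KP} U. Kohlenbach, P. Pinto, Quantitative translations for viscosity approximation methods in hyperbolic spaces, arXiv:2102.03981.
\bibitem{KS} U. Kohlenbach, P. Safarik, Fluctuations, effective learnability and metastability in analysis, Ann. Pure Appl. Logic 165 (2014), 266--304.
\bibitem{Kor} D. K\"ornlein, Quantitative strong convergence for the hybrid steepest descent method, arXiv:1610.00517.
\bibitem{KwP} S. Kwapie\'n, A. Pe\l czy\'nski, The main triangle projection in matrix spaces and its applications, Studia Math. 34 (1970), 43--68.
\bibitem{MB} R. May, Z. BinAli, On the strong convergence of a perturbed algorithm to the unique solution of a variational inequality problem, arXiv preprint, 2021.
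\bibitem{Mou} A. Moudafi, Viscosity approximation methods for fixed-points problems, J. Math. Anal. Appl. 241 (2000), 46--55.
\bibitem{MM} A. Moudafi, P.-E. Maing\'e, Towards viscosity approximations of hierarchical fixed-point problems, Fixed Point Theory Appl. (2006), Article 95453.
\bibitem{NY} A. S. Nemirovski, D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.
\bibitem{NS} J. von Neumann, I. J. Schoenberg, Fourier integrals and metric geometry, Trans. Amer. Math. Soc. 50 (1941), 226--251.
\bibitem{Suz} T. Suzuki, Moudafi's viscosity approximations with Meir--Keeler contractions, J. Math. Anal. Appl. 325 (2007), 342--352.
\bibitem{Yam} I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, in: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, Elsevier, 2001, 473--504.
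\end{thebibliography}
\end{document}
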